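\documentclass[nonacm,sigconf]{acmart}
\usepackage[ruled, linesnumbered]{algorithm2e}
\renewcommand\footnotetextcopyrightpermission[1]{}
\setcopyright{none}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Minimizing the Maximum Percolation Centrality of Large Directed Networks through Row and Column Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Percolation centrality supposes that a contagion travels along shortest paths. We study what remains when the paths are arbitrary: the least value $p^*$ that the largest centrality, normalized by the total percolation, takes over all fractional routings. This is also the largest share of the percolation that one randomly placed monitor can be guaranteed to meet. Computing $p^*$ is a multicommodity flow problem with unit vertex capacities, for which known $(1+\epsilon)$-approximation algorithms take time of order at least $mn$.

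We give a randomized $\Ot(mn^{2/3})$ algorithm for every directed graph and all percolation states. It returns an implicitly represented routing and a monitoring distribution, both optimal up to a factor $1+\epsilon$ and an additive term $\epsilon/n$. The time drops to $\Ot(m\sqrt n)$ for betweenness centrality in strongly connected graphs, and for percolation centrality in connected undirected graphs whose states differ by a constant on average. The same algorithm gives a $(1+\epsilon)$-approximation in $\Ot(m^{3/2})$ time for uniform multicommodity flow in strongly connected directed graphs with unit edge capacities. The bounds count arithmetic operations and hide factors polynomial in $\log n$ and $1/\epsilon$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Centrality measures are used to decide where a network should be watched or protected. The \emph{percolation centrality} of Piraveenan, Prokopenko and Hossain (2013) \cite{Piraveenan} was designed for a network carrying a contagion. Each vertex has a state that records how contaminated it is, each pair of vertices is weighted by the difference between their states, and a vertex is central when it lies on the shortest paths of much of this weight. With equal weights one gets the betweenness centrality.

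In a graph with $n$ vertices and $m$ edges, the method of Brandes \cite{Brandes} computes such measures with $n$ graph searches. Lima, da Silva and Vignatti (2019) \cite{Lima}, building on Riondato and Kornaropoulos \cite{RK}, proposed to avoid this cost by sampling shortest paths. Cruciani and Pellegrina (2025) \cite{PercIS} noted that the guarantee of \cite{Lima} concerns a value scaled down by $n(n-1)$, and used importance sampling to obtain one for the unscaled value. These works estimate the centralities for one fixed choice of paths. A contagion has no reason to respect that choice, and a vertex lying on most shortest paths may be avoided by a slight detour.

We ask whether sampling can also handle \emph{all} choices of paths at once. Centrality can be defined with respect to any routing \cite{Dolev}. Let $p^*$ be the minimum, over all routings, of the largest percolation centrality of a vertex. By linear programming duality there is a distribution on the vertices whose expected centrality is at least $p^*$ under every routing, as in the inspection games of Washburn and Wood \cite{WW}. For betweenness, $p^*$ is the normalized fractional version of the forwarding index of Chung et al.\ \cite{Chung}, and heuristics for minimizing the largest centrality have been studied on complex networks \cite{Danila}. The version for edges is the uniform multicommodity flow problem of Leighton and Rao \cite{LR}.

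Computing $p^*$ is a concurrent flow problem with up to $n(n-1)$ commodities, or $n$ if they are grouped by source. For fixed $\epsilon$, the multiplicative weights method gives a $(1+\epsilon)$-approximation with $\Ot(1)$ searches per capacity constraint \cite{GK,Karakostas}. For $k$ source--sink pairs, M\k{a}dry \cite{Madry} obtained time $\Ot((m+k)n)$. Recent algorithms take time about $mk$, both in undirected \cite{Sherman,HJLSW} and in directed graphs \cite{CGS}; see also \cite{Kolmogorov}. Close to linear time is known in undirected graphs for large constant factors \cite{HHLRS}. On our instances all these $(1+\epsilon)$-approximation bounds are of order at least $mn$. We know of no earlier subquadratic bound for sparse directed graphs, even with unit capacities and uniform demands.

We show that $\Ot(n^{2/3})$ searches suffice, for every directed graph and all states, to find a routing and a distribution that are optimal up to a factor $1+\epsilon$ and an additive term $\epsilon/n$ (Theorem~\ref{theo:main}). The additive term can be dropped when a constant fraction of the weight is on pairs that are connected but not adjacent. For betweenness in strongly connected graphs, $\Ot(\sqrt n)$ searches suffice. The same holds for percolation in connected undirected graphs whose states differ by a constant on average, as the random states in the experiments of \cite{Lima} do. For comparison, $p^*$ may be of order $1/n$, and about $n$ independent paths must be sampled just to meet a given vertex of that centrality once. We also obtain time $\Ot(m^{3/2})$ for the Leighton--Rao problem with unit capacities (Corollary~\ref{cor:edges}), and a bound for arbitrary vertex capacities that depends on the average number of vertices on a path (Corollary~\ref{cor:caps}).

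Our outer loop is that of Garg and K\"onemann \cite{GK}. Inside it, all pairs are routed together on walks weighted exponentially by their length, a model known from traffic assignment \cite{Akamatsu} and from centrality \cite{Kivimaki}. Routing many paths in a step, and measuring progress by the growth of distances, appears in \cite{Cohen,AKR,HHS}, where each commodity is paid for separately. We never compute the flow of a step. We estimate its loads from $k$ sources and $k$ targets with the variance of $k^2$ independent pairs, using Hoeffding's decomposition \cite{Hoeffding} and the fact that percolation weights are dominated by two product measures. A step costs fewer searches when it carries less flow, so pairs at distance about $H$ can be routed in $\Ot(H)$ steps with $\Ot(H+\sqrt{nH})$ searches in all. Pairs at large distance carry little weight and are sampled directly.

\section{Preliminaries}
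\label{sec:preliminaries}

This section fixes the problem and isolates the properties of the percolation weights that the algorithm uses.

\subsection{Graphs, Routings and Percolation Centrality}

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ vertices and at most $m$ edges, where $m\ge n$. An undirected edge is treated as two opposite arcs. A \emph{walk} has at least one edge and may repeat vertices. Its \emph{internal} vertices are those in all positions but the first and the last, counted with multiplicity.

A \emph{demand} is a function $w:V^2\to\mathbb{R}_{\ge0}$ of total at most $1$, with $w(s,s)=0$, that can be evaluated in constant time. As usual for centralities, a pair $(s,t)$ contributes nothing if $t$ is not reachable from $s$, and we leave such pairs out of all sums weighted by $w$. A \emph{routing} $\Pi$ assigns a random $s$--$t$ path $P_{st}$ to every remaining pair of positive demand.

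\begin{definition}[Min-max centrality]\label{def:main}
The \emph{centrality} of $v$ under $\Pi$ is
\[p_\Pi(v)=\sum_{s,t}w(s,t)\Pr(v\text{ is internal to }P_{st}),\]
and $p^*=\min_\Pi\max_v p_\Pi(v)$. Given states $x_v\in[0,1]$, not all equal, let $R(z)=\max\{z,0\}$ and $W=\sum_{(s,t)\in V^2}R(x_s-x_t)$. The \emph{percolation demand} is $w(s,t)=R(x_s-x_t)/W$. The \emph{uniform demand}, which gives betweenness, is $w(s,t)=1/(n(n-1))$ for $s\ne t$.
\end{definition}

When $P_{st}$ is a uniform shortest path, this is the percolation centrality of \cite{PercIS}, and $n(n-1)$ times that of \cite{Lima}, with one difference. Those papers divide by the part $W_v$ of $W$ that comes from pairs not containing $v$. We return to this after Corollary~\ref{cor:caps}.

Given \emph{lengths} $y\in\mathbb{R}_{\ge0}^V$, let $y(P)$ be the total length of the internal vertices of a walk $P$. Let $d_y(s,t)$ be the least length of an $s$--$t$ walk, with $d_y(s,s)=0$, and let $D(y)=\sum_{s,t}w(s,t)d_y(s,t)$. Every routing satisfies
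\begin{equation}\label{eq:dual}
D(y)\le\sum_{s,t}w(s,t)\,\Ex[y(P_{st})]=\sum_v y_v\,p_\Pi(v).
\end{equation}
So a vertex drawn from a distribution $q$ has expected centrality at least $D(q)$ under every routing, and $D(q)\le p^*$.

We charge unit cost for real arithmetic, comparisons, exponentials and random numbers. A \emph{search} is a computation taking $\Oh(m+n\log n)$ time, such as a run of Dijkstra's algorithm. The notation $\Ot$ hides factors polynomial in $1/\epsilon$ and $\log(n/\delta)$, where $\delta$ is the failure probability.

\subsection{Envelopes and Concentration}

\begin{definition}
An \emph{envelope} of a demand $w$ is an upper bound
\[w(s,t)\le\bar w(s,t)=M_1\mu_1(s)\nu_1(t)+M_2\mu_2(s)\nu_2(t),\]
where $\mu_i,\nu_i$ are distributions on $V$ and $M_i\ge0$. Its \emph{mass} is $M_1+M_2$.
\end{definition}

\begin{lemma}\label{lemma:envelope}
The uniform demand and every percolation demand have envelopes of mass at most $2$, computable in $\Oh(n)$ time.
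\end{lemma}

\begin{proof}
The uniform demand is at most $2/n^2$. For percolation, let $\bar x$ be a median state. The inequality $R(x_s-x_t)\le R(x_s-\bar x)+R(\bar x-x_t)$ gives an envelope of mass $n\sum_u|x_u-\bar x|/W$. It is an equality when $x_s\ge\bar x\ge x_t$. Each of these two conditions holds for at least $n/2$ vertices, so summing over such pairs gives $W\ge\frac n2\sum_u|x_u-\bar x|$.
\end{proof}

The faster running time needs one more property.

\begin{definition}\label{def:spread}
A demand $w$ is \emph{spread} on $U\subseteq V$ if it vanishes outside $U^2$, the vertices of $U$ are mutually reachable, and for a known constant $C\ge1$ we have $w\le C/|U|^2$ and, for all lengths $y$,
\[\avg_{s,t\in U}d_y(s,t)\le C\Big(D(y)+\avg_{u\in U}y_u\Big).\]
\end{definition}

\begin{lemma}\label{lemma:spread}
The uniform demand on a set $U$ of mutually reachable vertices is spread on $U$. If $G$ is undirected and connected and $W\ge\alpha n^2$ for a constant $\alpha>0$, the percolation demand is spread on $V$.
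\end{lemma}

\begin{proof}
The first claim holds with $C=2$. For the second, we have $w\le1/(\alpha n^2)$ and $\sum_u|x_u-\bar x|\ge W/n\ge\alpha n$. Hence at least $\alpha n/2$ vertices have $|x_u-\bar x|\ge\alpha/2$, and a set $V_1$ of at least $\alpha n/4$ of them lies on one side of $\bar x$. Let $V_2$ consist of the vertices, at least $n/2$ in number, whose state is $\bar x$ or lies on the other side. Every $s$ has an index $i(s)$ such that $x_s$ differs by at least $\alpha/4$ from all states in $V_{i(s)}$. For $u_1\in V_1$ and $u_2\in V_2$,
\[\begin{split}
d_y(s,t)\le{}&d_y(s,u_{i(s)})+d_y(u_1,u_2)+d_y(u_{i(t)},t)\\&+y_{u_1}+y_{u_2}.
\end{split}\]
Average over $s,t,u_1,u_2$. In each distance on the right, a given pair occurs with probability $\Oh(1/(\alpha n^2))$, and only if it has demand at least $\alpha/(4n^2)$ in one direction. The average is therefore at most $\Oh(\alpha^{-2})D(y)+\Oh(\alpha^{-1})\avg_u y_u$.
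\end{proof}

We use two standard inequalities. If $X$ is a sum of independent $[0,1]$-valued variables and $L>0$, Markov's inequality for $e^{-X}$ and $e^{X}$ shows that, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:chernoff}
\Ex[X]\le2X+2L\le4\Ex[X]+4L.
\end{equation}
\emph{Ville's inequality} says that a nonnegative supermartingale starting at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

\section{Weighted walks and percolated paths}
\label{sec:walks}

Throughout this section $0<\epsilon\le1/100$ and all lengths are at least $\beta$, where $\beta\ge\epsilon^{-1}\ln(2n)$. Let $Z_y(s,t)=\sum_Pe^{-y(P)}$, summed over all $s$--$t$ walks. For lengths $y\le y'$ and distinct $s,t$ with $t$ reachable from $s$, consider the flow that sends $e^{-y'(P)}/Z_y(s,t)$ along each $s$--$t$ walk $P$. Its value is at most $1$, and is exactly $1$ if $y'=y$. Cutting a walk at an internal occurrence of $v$ shows that the load of this flow on $v$ is
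\begin{equation}\label{eq:g}
g_v^{y,y'}(s,t)=\frac{Z_{y'}(s,v)\,e^{-y'_v}\,Z_{y'}(v,t)}{Z_y(s,t)}.
\end{equation}

\begin{lemma}\label{lemma:walks}
For $s,t,y,y'$ as above:
\begin{enumerate}
\item[(a)] $e^{-d_y(s,t)}\le Z_y(s,t)\le2$;
\item[(b)] $\sum_vy_v\,g_v^{y,y}(s,t)\le(d_y(s,t)+1)/(1-\epsilon)$;
\item[(c)] $g_v^{y,y'}(s,t)\le e^{y_v-y'_v}g_v^{y,y}(s,t)$ and $g_v^{y,y}(s,t)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Between any two vertices, equal or not, at most $n^i$ walks have $i$ internal vertices. So $\sum_Pe^{-\epsilon y(P)}\le\sum_{i\ge0}2^{-i}=2$, which gives (a). Draw $P$ with probability $e^{-y(P)}/Z_y(s,t)$. The sum in (b) is $\Ex[y(P)]$, and Jensen's inequality gives
\[e^{(1-\epsilon)\Ex[y(P)]}\le\frac{\sum_Pe^{-\epsilon y(P)}}{Z_y(s,t)}\le2e^{d_y(s,t)}.\]
The first part of (c) follows from $Z_{y'}\le Z_y$. For the second, let $Z^\circ$ be the weight of the $s$--$v$ walks to which $v$ is not internal. Cutting at the first internal occurrence of $v$ gives $Z_y(s,v)=Z^\circ\cdot(1+e^{-y_v}Z_y(v,v))\le2Z^\circ$ and $Z^\circ e^{-y_v}Z_y(v,t)\le Z_y(s,t)$.
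\end{proof}

The entries of $Z_y$ can be exponentially small, so we need them with small relative error. Like Ghadiri and Yang \cite{GY}, we fix the large entries first. Since our lengths are large, one pass in the manner of Dijkstra is enough.

\begin{lemma}\label{lemma:solve}
For a vector $f\ge0$, one search computes every entry of $Z_yf$, or of $Z_y^{\top}f$, with relative error at most $4n^2e^{-\beta}$.
\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix and $Q=A\,\mathrm{diag}(e^{-y_v})$. The row sums of $Q$ are at most $\theta=ne^{-\beta}\le1/2$. With $S=\sum_{i\ge0}Q^i$, we want $z=Z_yf=SAf$. Start with the keys $Af$. Repeatedly \emph{settle} an unsettled vertex $u$ of largest key, let $\tilde z_u$ be that key, and add $Q_{vu}\tilde z_u$ to the key of every unsettled $v$. With a Fibonacci heap this is one search.

When $v$ is chosen, all unsettled keys are at most $\tilde z_v$. By induction, each vertex settled later gains at most $\theta\cdot2\tilde z_v$ from then on, and so ends with at most $2\tilde z_v$. Hence $\tilde z=Af+Q\tilde z-\rho$, where the omitted terms satisfy $0\le\rho\le2\theta\tilde z$. It follows that $z-\tilde z=S\rho\ge0$, and then $z-\tilde z\le2\theta S^2Af$. Cutting walks at their first visit to $v$ gives $S_{sv}S_{vt}\le S_{vv}S_{st}\le2S_{st}$. Thus $S^2\le2nS$ entrywise, and $z-\tilde z\le4n\theta z$. For the transpose, reverse the edges.
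\end{proof}

A \emph{class} $w'$ is the restriction of $w$ to the pairs whose distance, under some stored lengths, lies in a given interval. Routing the class by the flows above puts on $v$ the load
\[b(v)=\sum_{s,t}w'(s,t)\,g_v^{y,y'}(s,t).\]
A \emph{$\sigma$-estimate} for $(w',y,y')$ is a random vector $\hat b$ such that $\Ex[\hat b(v)]=b(v)$ and $\Var[\hat b(v)]\le\sigma b(v)$ for every $v$. Its entries may be negative.

\begin{theorem}\label{theo:estimate}
A $\sigma$-estimate can be computed, up to an additive numerical error $\Oh(Mn^2e^{-\beta})$ in each entry,
\begin{enumerate}
\item[(a)] with $\Oh(1+\sqrt{M/\sigma})$ searches, given an envelope of $w'$ of mass $M$;
\item[(b)] with $\Oh(1+M/\sigma)$ searches, given \emph{row bounds} $\omega(s)\ge\sum_tw'(s,t)$ of total $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a source $s$. One search finds $w'(s,t)$ for all $t$. By \eqref{eq:g} and Lemma~\ref{lemma:solve}, three more compute $\sum_tf(t)g_v^{y,y'}(s,t)$ for all $v$, for any coefficients $f\ge0$. They compute $Z_y(s,\cdot)$, $Z_{y'}(s,\cdot)$, and the product of $Z_{y'}$ with the vector $f(\cdot)/Z_y(s,\cdot)$. The relative error is $\Oh(n^2e^{-\beta})$. The same holds for a fixed target.

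(a) Let $F=(w'/\bar w)\,g_v^{y,y'}$, taken to be $0$ outside the class. Then $0\le F\le2$ and $b(v)=M_1b_1+M_2b_2$, where $b_i$ is the mean of $F$ under $\mu_i\times\nu_i$. Fix $i$, and put $F_1(s)=\Ex_{t\sim\nu_i}F(s,t)$ and $F_2(t)=\Ex_{s\sim\mu_i}F(s,t)$. Draw $s_1,\dots,s_k$ from $\mu_i$ and $t_1,\dots,t_k$ from $\nu_i$, all independently, and let
\[\hat b_i=\frac1k\sum_{l}F_1(s_l)+\frac1k\sum_{l'}F_2(t_{l'})-\frac1{k^2}\sum_{l,l'}F(s_l,t_{l'}).\]
This takes $\Oh(k)$ searches for all $v$ together. With $F^\circ(s,t)=F(s,t)-F_1(s)-F_2(t)+b_i$ we have
\[b_i-\hat b_i=\frac1{k^2}\sum_{l,l'}F^\circ(s_l,t_{l'}).\]
The function $F^\circ$ has mean zero in each argument when the other is fixed, so the $k^2$ terms have mean zero and are uncorrelated. It is also an orthogonal projection of $F$, so $\Ex[(F^\circ)^2]\le\Ex[F^2]\le2b_i$. Using independent samples for $i=1,2$, the sum $M_1\hat b_1+M_2\hat b_2$ is unbiased and has variance at most $2Mb(v)/k^2$. Take $k=\lceil\sqrt{2M/\sigma}\rceil$.

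(b) Draw $s$ with probability $\omega(s)/M$ and compute
\[\frac{M}{\omega(s)}\sum_tw'(s,t)g_v^{y,y'}(s,t).\]
This lies in $[0,2M]$ and has mean $b(v)$, so its variance is at most $2Mb(v)$. Average $\lceil2M/\sigma\rceil$ copies.
\end{proof}

\section{Approximation to the min-max percolation centrality}
\label{sec:approximation}

We first solve a feasibility problem. Its input is a demand, parameters $0<\epsilon\le1/100$ and $0<\delta<1$, \emph{capacities} $\kappa_v\in[\kappa,1]$ with $\kappa\ge\epsilon/n$, and a number $h\in[1,n]$. A routing is \emph{feasible} if $p_\Pi(v)\le\kappa_v$ for all $v$ and $\sum_vp_\Pi(v)\le h$. The last sum is the demand-weighted number of internal vertices of a path. We treat two cases. In the \emph{general case}, $w$ comes with an envelope of mass at most $2$. In the \emph{spread case}, $w$ is spread on a set $U$ and $\kappa_u\ge\epsilon/|U|$ for $u\in U$.

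For a sufficiently large constant $C_0$, put
\begin{gather*}
L=\Big\lceil C_0\ln\frac{n}{\epsilon\delta}\Big\rceil,\quad
\eta=\frac L\epsilon,\quad
N=\Big\lceil\frac{10\eta}{\epsilon}\Big\rceil,\quad
\xi=\frac\eta N,\\
a=\frac{\epsilon}{4NL},\quad
\gamma=a^2,\quad
\beta=\frac{8L}{\epsilon\gamma},\quad
\Lambda=\frac{2\beta h}{\epsilon}.
\end{gather*}
Here $\Lambda=\Ot(h)$, and the other parameters and their inverses are $\Ot(1)$. Note that $\xi\le\epsilon/10$ and $\beta h+1\le\epsilon\Lambda$. For lengths $y\ge\beta$, let
\[B(y)=\beta h+\sum_v\kappa_v(y_v-\beta).\]
If a feasible routing exists, then $D(y)\le B(y)$ by \eqref{eq:dual}. We therefore call $y$ a \emph{certificate} if $D(y)>B(y)$.

Given lengths $y$, we split $w$ into classes $w_1,\dots,w_J$. For $j<J$, class $j$ has the pairs with $2^{j-1}\le1+d_y(s,t)<2^j$. Class $J$ has those with $2^{J-1}\le1+d_y(s,t)<\infty$. We take for $J$ the least positive integer with $2^J\ge H$, where
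\[H=\begin{cases}
(h^2/\kappa)^{1/3}&\text{in the general case, if }h\kappa<1,\\
1&\text{in the general case, if }h\kappa\ge1,\\
(h/\kappa)^{1/2}&\text{in the spread case.}
\end{cases}\]
The next lemma supplies the data that Theorem~\ref{theo:estimate} needs for each class.

\begin{lemma}\label{lemma:prepare}
There is a procedure \textsc{Prepare}$(y)$ that makes $\Ot(2^J)$ searches and either rejects or returns, for each class $j$, an envelope or row bounds of total $M^{(j)}$, as follows.
\begin{enumerate}
\item[(a)] In the general case, classes $j<J$ get envelopes with $M^{(j)}\le2$, and class $J$ gets row bounds with $M^{(J)}=\Oh(\min\{1,\Lambda/2^J\})$.
\item[(b)] In the spread case, all classes get envelopes with $M^{(j)}=\Oh(\Lambda/(\epsilon2^j))$.
\end{enumerate}
With probability at least $1-4ne^{-L}$, the bounds returned are valid and the procedure rejects only if $1+D(y)>2\Lambda$.
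\end{lemma}

\begin{proof}
(a) For $j<J$ use the envelope $\bar w$ of $w$. For class $J$, let $k=L2^J$. For $i=1,2$, draw $k$ targets from $\nu_i$ and search backwards from each. Let $X_i(s)$ be the sum of $w_J(s,t)/\bar w(s,t)$ over these targets, with $0/0=0$, and put
\[\omega(s)=\sum_iM_i\mu_i(s)\,\frac{2X_i(s)+2L}{k}.\]
The total $M^{(J)}$ is always at most $6$. By \eqref{eq:chernoff}, with the stated probability these are row bounds and $M^{(J)}\le4\sum_{s,t}w_J(s,t)+8/2^J$. If $1+D(y)\le2\Lambda$, Markov's inequality gives $\sum_{s,t}w_J(s,t)\le4\Lambda/2^J$. So we reject when $M^{(J)}>24\Lambda/2^J$.

(b) For $u\in U$, two searches compute
\[\zeta(u)=1+y_u+\avg_{s\in U}d_y(s,u)+\avg_{t\in U}d_y(u,t).\]
Let $u$ minimize $\zeta$ among $2L$ uniform samples from $U$. By the triangle inequality, on $U^2$ we have
\[w_j(s,t)\le\frac{C}{|U|^2}\cdot\frac{\big(1+y_u+d_y(s,u)\big)+d_y(u,t)}{2^{j-1}}.\]
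This is an envelope of mass $C\zeta(u)/2^{j-1}$. Let $\bar y=\avg_{v\in U}y_v$. With probability at least $1-2^{-2L}$, $\zeta(u)$ is at most twice the average of $\zeta$. If $1+D(y)\le2\Lambda$, that average is at most $5C(\Lambda+\bar y)$ by Definition~\ref{def:spread}. So we reject when $\zeta(u)>10C(\Lambda+\bar y)$.

The bound in (b) is asserted, and used, only for lengths with $B(y)\le2\Lambda$, which holds at every call by \eqref{eq:start} below. For these, $\kappa_v\ge\epsilon/|U|$ gives $\bar y\le\beta+2\Lambda/\epsilon\le3\Lambda/\epsilon$.
\end{proof}

\subsection{Algorithm description and analysis}

Algorithm~\ref{alg:route} runs in $N$ phases, each of which tries to route a $1/N$ fraction of every demand. The classes are fixed at the start of a phase and are served in turn. Class $j$ is served in $T_j$ \emph{steps}, where
\[T_j=\Big\lceil\frac{2^{j+2}}{\epsilon}\Big\rceil\quad(j<J),\qquad T_J=\Big\lceil\frac{8M^{(J)}}{\gamma\kappa}\Big\rceil.\]
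Each vertex has a penalty $r_v$, a running estimate $\tilde c_v$ of its congestion, and the running maximum $\hat c_v$ of that estimate. The following quantities always refer to the current values of these variables:
\[\Phi=\sum_ve^{\eta\hat c_v},\quad\Gamma=\sum_v\kappa_vr_v,\quad y_v=\beta+r_v+\frac{\Lambda e^{\eta\hat c_v}}{\kappa_v\Phi_0}.\]
Here $\Phi_0$ is the value of $\Phi$ at the start of the phase. Lengths never decrease within a phase, and
\begin{equation}\label{eq:budget}
B(y)=\beta h+\Gamma+\Lambda\Phi/\Phi_0.
\end{equation}

A step first penalizes the vertices that it would overload, which changes the lengths from $y^\circ$ to $y'$. It then \emph{records} the flow that sends
\begin{equation}\label{eq:flow}
\tau\,w_j(s,t)\,e^{-y'(P)}/Z_{y^\circ}(s,t)
\end{equation}
along each $s$--$t$ walk $P$, for all pairs at once. Recording means storing $j$, $\tau$, $y^\circ$, $y'$ and the lengths that define the classes. The penalties make a pair lose part of its share, and we will charge this loss to the growth of its distance. We write $\clip(z)$ for the point of $[-a,a]$ nearest to $z$.

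\begin{algorithm}[!htbp]
\SetAlgoNoLine
\SetAlgoNoEnd
\DontPrintSemicolon
\KwData{Graph $G$, demand $w$, capacities $\kappa_v$, parameters $h,\epsilon,\delta$.}
\KwResult{Recorded flows, or lengths $y$.}
$r_v,\tilde c_v,\hat c_v\leftarrow0,\ \forall v\in V$\;
\For{each of $N$ phases}{
  $\Phi_0\leftarrow\Phi$, \ $\Gamma_0\leftarrow\Gamma$\;
  define the classes by the current $y$\;
  \lIf{\textsc{Prepare}$(y)$ rejects}{\Return $y$}\label{line:reject}
  \For{$j\leftarrow1$ \KwTo $J$}{
    $\tau\leftarrow1/(NT_j)$, \ $\sigma\leftarrow\gamma\kappa/(100\tau)$\;
    \For{each of $T_j$ steps}{
      $y^\circ\leftarrow y$\;
      draw $2L+1$ $\sigma$-estimates for $(w_j,y^\circ,y^\circ)$\;
      mark each $v$ whose median estimate exceeds $\gamma\kappa_v/(2\tau)$\;
      $r_v\leftarrow r_v+L$ for each marked $v$\;
      $y'\leftarrow y$; record the flow \eqref{eq:flow}\;
      draw a $\sigma$-estimate $\hat b$ for $(w_j,y^\circ,y')$\;
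      $\tilde c_v\leftarrow\tilde c_v+\clip(\tau\hat b(v)/\kappa_v),\ \forall v\in V$\;
      $\hat c_v\leftarrow\max\{\hat c_v,\tilde c_v\},\ \forall v\in V$\;
      \lIf{$\Phi>e^{(1+9\epsilon)\xi}\Phi_0$ or $\Gamma>\Gamma_0+\epsilon\Lambda/N$}{\Return $y$}
    }
  }
}
\Return the recorded flows
\caption{\textsc{RouteOrCertify}}
\label{alg:route}
\end{algorithm}

Call the condition checked at the end of a step the \emph{stopping test}. This test, and the fact that $\hat c_v$ grows by at most $a$ in a step, imply that every execution satisfies
\begin{equation}\label{eq:always}
\Gamma_0\le\epsilon\Lambda,\qquad\Phi\le(1+\epsilon)\Phi_0,\qquad\hat c_v\le2.
\end{equation}
In particular, \eqref{eq:budget} shows that at the start of every phase
\begin{equation}\label{eq:start}
1+B(y)\le(1+2\epsilon)\Lambda\le2\Lambda.
\end{equation}

The number of steps, the lengths, the totals $M^{(j)}$ and $1/(\gamma\kappa)$ are bounded by fixed polynomials in $n$, $L$ and $1/\epsilon$. We choose $C_0$ so that each of the finitely many such polynomials met below is at most $\delta e^L$. Since $\beta\ge2L$, the numerical errors of Theorem~\ref{theo:estimate}, multiplied by $\tau/\kappa_v$ and summed over the whole execution, are then at most $e^{-L}\le\gamma/100$.

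Let $c_v$ be the load on $v$ of all flows recorded so far, divided by $\kappa_v$. The algorithm does not know $c_v$. In a given step, let $b^\circ$ denote the load vector of $(w_j,y^\circ,y^\circ)$, and let $\Delta_v$ be the increase of $c_v$. By Lemma~\ref{lemma:walks}(c), $\kappa_v\Delta_v\le\tau b^\circ(v)$.

\begin{lemma}\label{lemma:good}
With probability at least $1-\delta$, every call to \textsc{Prepare} meets its guarantee and the following hold in every step, for every $v$.
\begin{enumerate}
\item[(a)] If $v$ is marked, then $\tau b^\circ(v)>\gamma\kappa_v/4$.
\item[(b)] $\Delta_v\le\gamma$.
\item[(c)] $|\hat c_v-c_v|\le\epsilon/N$ at the end of the step.
\end{enumerate}
\end{lemma}

\begin{proof}
We stop the analysis if a call to \textsc{Prepare} fails, so that Theorem~\ref{theo:estimate} applies. Let $\mu=\tau b^\circ(v)/\kappa_v$. By the choice of $\sigma$, each scaled estimate of $\mu$ has variance at most $\gamma\mu/100$. Suppose that $\mu\ge\gamma$ or $\mu\le\gamma/4$. By Chebyshev's inequality, the estimate falls on the wrong side of $\gamma/2$ with probability at most $1/20$, numerical error included. The median does so with probability at most $2^{2L+1}20^{-L-1}\le e^{-L}$. Outside these events (a) holds, and unmarked vertices have $\Delta_v\le\mu<\gamma$. Marked vertices have $\Delta_v\le2e^{-L}/\kappa\le\gamma$ by Lemma~\ref{lemma:walks}(c). This gives (b).

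For (c) we truncate in the manner of Catoni \cite{Catoni}. Condition on the execution up to the recording of a flow, and suppose that $\Delta_v\le\gamma$. Without numerical error, $X=\tau\hat b(v)/\kappa_v$ has mean $\Delta_v$, and
\[\Ex[X^2]\le\Delta_v^2+\gamma\Delta_v/100\le2a^2\Delta_v.\]
For all real $z$ we have $e^{\clip(z)/a}\le1+z/a+z^2/a^2$. Hence, for either sign,
\[\Ex\big[e^{\pm\clip(X)/a}\big]\le e^{\pm\Delta_v/a+2\Delta_v}.\]
So the product over the steps of $\exp(\pm(\clip(X)-\Delta_v)/a-2\Delta_v)$ is a supermartingale, if it is stopped before the first violation of (b). By Ville's inequality, except with probability $2e^{-L}$ we always have
\[|\tilde c_v-c_v|\le a(2c_v+L)+e^{-L},\]
where the last term covers the numerical errors. As $\tilde c_v\le2$, this forces $c_v\le3$, and then the right side is at most $4aL=\epsilon/N$. Since $c_v$ never decreases, the running maximum $\hat c_v$ obeys the same bound. A union bound over calls, steps and vertices completes the proof.
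\end{proof}

\begin{theorem}\label{theo:correct}
With probability at least $1-\delta$, Algorithm~\ref{alg:route} returns either a certificate, or flows that define a routing $\Pi$ with $p_\Pi(v)\le(1+13\epsilon)\kappa_v$ for every $v\in V$.
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma~\ref{lemma:good}.

\emph{Returned lengths are a certificate.} If \textsc{Prepare} rejects, then $1+D(y)>2\Lambda\ge1+B(y)$ by \eqref{eq:start}. Now let $y$ be the lengths at the end of a step and suppose that $D(y)\le B(y)$. We show that the stopping test does not end the execution. Let
\[K=\sum_{\text{steps}}\tau\sum_vy^\circ_v\,b^\circ(v),\]
summed over the steps of the current phase so far. In each of them $y^\circ\le y$, and the values of $\tau$ for any one class add up to at most $1/N$. So Lemma~\ref{lemma:walks}(b) gives
\begin{equation}\label{eq:K}
(1-\epsilon)NK\le D(y)+1\le B(y)+1.
\end{equation}
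A marked vertex has $\kappa_v<4\tau b^\circ(v)/\gamma$ and $y^\circ_v\ge\beta$. Therefore
\[\Gamma-\Gamma_0\le\frac{4L}{\gamma\beta}K=\frac{\epsilon K}2.\]
With \eqref{eq:budget} and \eqref{eq:always}, this gives $B(y)+1\le(1+3\epsilon)\Lambda+\epsilon K/2$. Substituting in \eqref{eq:K} yields $K\le(1+5\epsilon)\Lambda/N$. In particular $\Gamma-\Gamma_0\le\epsilon\Lambda/N$.

Let $\Psi=\sum_ve^{\eta c_v}$, and let $\Psi_0$ be its value at the start of the phase. Between steps, $e^{\eta c_v}$ and $e^{\eta\hat c_v}$ are within a factor $e^{\epsilon\xi}$ of each other, by Lemma~\ref{lemma:good}(c). Since $\Delta_v\le\gamma$, a step increases $\Psi$ by
\[\begin{split}
\sum_ve^{\eta c_v}(e^{\eta\Delta_v}-1)&\le(1+\epsilon)\eta\sum_ve^{\eta\hat c_v}\Delta_v\\
&\le(1+\epsilon)\frac{\eta\Phi_0}{\Lambda}\,\tau\sum_vy^\circ_v\,b^\circ(v),
\end{split}\]
where $c_v$ and $\hat c_v$ are taken at the start of the step. Summing over the steps gives $\Psi-\Psi_0\le(1+7\epsilon)\xi\Phi_0$. Hence
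\[\Phi\le e^{2\epsilon\xi}\big(1+(1+7\epsilon)\xi\big)\Phi_0\le e^{(1+9\epsilon)\xi}\Phi_0,\]
and neither condition of the stopping test holds.

\emph{Returned flows have small load.} If all phases are completed, then $\Phi\le ne^{(1+9\epsilon)\eta}$. Since $\ln n\le\epsilon\eta$, we get $\hat c_v\le1+10\epsilon$ and $c_v\le1+11\epsilon$.

\emph{Returned flows serve every pair.} Fix a pair $(s,t)$ of positive demand with $t$ reachable from $s$. Let $d_i$ and $d'_i$ be its distances at the start and at the end of phase $i$, so that $d_i\le d'_i$. Resetting $\Phi_0$ shrinks the lengths by a factor of at most $e^{2\xi}$, and thus $1+d_{i+1}\ge e^{-2\xi}(1+d'_i)$. It follows that
\[\sum_{i=1}^N\ln\frac{1+d'_i}{1+d_i}\le2\eta+\ln(1+d'_N)\le2\eta+L\le3\eta.\]
So $1+d'_i>2(1+d_i)$ in at most $5\eta\le\epsilon N/2$ phases. These account for at most an $\epsilon/2$ fraction of the demand of the pair.

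Consider any other phase $i$, and let $j$ be the class of the pair. If $j=J$, then $\tau b^\circ(v)\le2M^{(J)}/T_J\le\gamma\kappa/4$ for all $v$. No vertex is marked, so $y'=y^\circ$ and the pair receives its full share $1/N$. If $j<J$, put $\psi(y)=-\ln Z_y(s,t)$. In a step, the pair receives the fraction
\[\tau e^{-(\psi(y')-\psi(y^\circ))}\ge\tau-\tau\big(\psi(y')-\psi(y^\circ)\big).\]
During the phase $\psi$ never decreases, and it stays in $[-1,d'_i]$ by Lemma~\ref{lemma:walks}(a). The losses therefore add up to at most
\[\tau(1+d'_i)\le\tau2^{j+1}\le\frac{\epsilon}{2N}.\]
Altogether, the pair receives at least a $1-\epsilon$ fraction of its demand. Normalize its flow to a distribution on walks, and erase cycles to obtain paths. The resulting routing has $p_\Pi(v)\le\kappa_vc_v/(1-\epsilon)\le(1+13\epsilon)\kappa_v$.
\end{proof}

The records determine $\Pi$ as follows. Choose a uniform phase and a uniform step of the class of $(s,t)$ in that phase. Draw a walk $P$ with probability $e^{-y^\circ(P)}/Z_{y^\circ}(s,t)$ and accept it with probability $e^{y^\circ(P)-y'(P)}$, starting again if it is not accepted. Then erase its cycles. Some implicit form is unavoidable, since there may be $\Theta(n^2)$ pairs.

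\begin{theorem}\label{theo:time}
Algorithm~\ref{alg:route} runs in time $\Ot(m(h/\kappa^2)^{1/3})$ in the general case, and in time $\Ot(m\sqrt{h/\kappa})$ in the spread case.
\end{theorem}

\begin{proof}
There are $\Ot(1)$ phases and $\Ot(1)$ classes. A step draws $\Ot(1)$ estimates and does $\Ot(n)$ further work, so it is enough to count searches. A call to \textsc{Prepare} makes $\Ot(H)$ of them. For class $j$ we have $1/\sigma=\Ot(1/(\kappa T_j))$. By Theorem~\ref{theo:estimate}(a), a class $j<J$ costs
\[\Ot\Big(T_j+\sqrt{T_jM^{(j)}/\kappa}\Big)=\Ot\Big(H+\sqrt{2^jM^{(j)}/\kappa}\Big)\]
searches. For class $J$, the choice of $T_J$ gives $M^{(J)}/\sigma=\Oh(1)$, so the cost is $\Ot(1+M^{(J)}/\kappa)$.

In the general case with $h\kappa<1$, Lemma~\ref{lemma:prepare} bounds the total by
\[\Ot\Big(H+\sqrt{H/\kappa}+\frac{h}{\kappa H}\Big),\]
and each term is at most $(h/\kappa^2)^{1/3}$. If $h\kappa\ge1$, there is only one class, which costs $\Ot(1/\kappa)$, and $1/\kappa\le(h/\kappa^2)^{1/3}$. In the spread case the total is $\Ot(H+\sqrt{h/\kappa}+h/(\kappa H))=\Ot(\sqrt{h/\kappa})$.
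\end{proof}

We can now prove the main result.

\begin{theorem}\label{theo:main}
Given a directed graph, a percolation or uniform demand, and $0<\epsilon,\delta<1$, one can compute in time $\Ot(mn^{2/3})$ an implicit routing $\Pi$ and a distribution $q$ on $V$ such that, with probability at least $1-\delta$,
\[D(q)\le p^*\le\max_vp_\Pi(v)\le(1+\epsilon)D(q)+\frac\epsilon n.\]
The algorithm also returns a number between $\max_vp_\Pi(v)$ and the last expression. The time is $\Ot(m\sqrt n)$ for the uniform demand in a strongly connected graph, and for a percolation demand with $W=\Omega(n^2)$ in a connected undirected graph.
\end{theorem}

\begin{proof}
Let $\epsilon'=\epsilon/100$. Run Algorithm~\ref{alg:route} with accuracy $\epsilon'$, all capacities equal to $\kappa$, and $h=\max\{1,n\kappa\}$, for
\[\kappa=\min\{1,(1+\epsilon')^i\epsilon'/n\},\qquad i=0,1,2,\dots,\]
until it returns a routing $\Pi$ or $\kappa=1$ has been tried. Divide $\delta$ among these $\Ot(1)$ runs, and assume that they all succeed. For $\kappa=1$ every routing is feasible, so some run returns a routing. Its centralities are at most $(1+13\epsilon')\kappa$, and this is the number we return.

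If this happens for $i=0$, the number is at most $\epsilon/n$ and any $q$ will do. Otherwise the previous run, with capacity $\kappa'\ge\kappa/(1+\epsilon')$, returned $y$ with $D(y)>B(y)\ge\kappa'\sum_vy_v$. Then $q=y/\sum_vy_v$ has $D(q)>\kappa'$, and $(1+13\epsilon')\kappa\le(1+\epsilon)D(q)$. The inequality $D(q)\le p^*$ follows from \eqref{eq:dual}.

Every run has $h/\kappa\le n/\epsilon'$ and $h/\kappa^2\le(n/\epsilon')^2$. The time bounds follow from Theorem~\ref{theo:time}, with Lemma~\ref{lemma:envelope} for the general case and Lemma~\ref{lemma:spread} for the spread case.
\end{proof}

If the connected, non-adjacent pairs have total demand $\varphi$, then $\sum_vp_\Pi(v)\ge\varphi$ for every routing, and so $p^*\ge\varphi/n$. For constant $\varphi$, the approximation is therefore purely multiplicative. For edges no such condition is needed.

\begin{corollary}\label{cor:edges}
In a strongly connected directed graph or a connected undirected graph with unit edge capacities, an implicit routing of the uniform demand whose largest edge load is within a factor $1+\epsilon$ of the optimum can be computed in time $\Ot(m^{3/2})$, with probability at least $1-\delta$.
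\end{corollary}

\begin{proof}
Every path uses an edge, so the optimum lies in $[1/m,1]$. Subdivide each edge by one new vertex. For a guess $\kappa\in[1/m,1]$, give the new vertices capacity $\kappa$, and give an original vertex $v$ capacity $\min\{1,\kappa\deg(v)+1/n\}$. Let $h$ be the larger of $1$ and the sum of the capacities, so that $h\le4m\kappa$. A routing is feasible exactly when its edge loads are at most $\kappa$. By Lemma~\ref{lemma:spread} we are in the spread case, with $U$ the set of original vertices. A run thus takes time $\Ot(m\sqrt m)$. Increase $\kappa$ geometrically from $1/m$, as in Theorem~\ref{theo:main}.
\end{proof}

\begin{corollary}\label{cor:caps}
Let $w$ be a percolation or uniform demand in a directed graph, and let $\kappa_v\in[0,1]$ and $h\in[1,n]$ be given. Suppose that some routing has $p_\Pi(v)\le\kappa_v$ for all $v$ and $\sum_vp_\Pi(v)\le h$. Then an implicit routing with centralities at most $(1+\epsilon)\kappa_v+\epsilon/n$ can be computed in time $\Ot(mn^{2/3}h^{1/3})$, with probability at least $1-\delta$.
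\end{corollary}

\begin{proof}
Apply Theorems~\ref{theo:correct} and~\ref{theo:time} with accuracy $\epsilon'=\epsilon/100$ and capacities $\max\{\kappa_v,\epsilon'/n\}$. No certificate exists.
\end{proof}

Unequal capacities also cover the denominators $W_v$ of \cite{Lima,PercIS}, provided that $\min_vW_v=\Omega(W)$. This is the condition of bounded likelihood ratio in \cite{PercIS}. One uses the capacities $\kappa W_v/W$ in the search of Theorem~\ref{theo:main}, starting from the guess at which the smallest capacity is $\epsilon'/n$. With $\epsilon'$ a small enough multiple of $\epsilon$, this minimizes the largest centrality in that normalization, up to a factor $1+\epsilon$ and an additive term $\epsilon/n$, within the same time bounds.

\section{Conclusion}

Up to a factor $1+\epsilon$ and an additive term $\epsilon/n$, the largest percolation centrality of a directed graph can be minimized over all routings with $\Ot(n^{2/3})$ searches, and with $\Ot(\sqrt n)$ searches for spread demands. For fixed $\epsilon$, this is asymptotically fewer than Brandes' algorithm uses to evaluate a single routing. The result is theoretical: the hidden powers of $1/\epsilon$ and $\log n$ are large, and we have not implemented the algorithm. We prove no lower bound, and do not know whether nearly linear time is possible. It also remains to remove the dependence on $h$ from Corollary~\ref{cor:caps}, which gives no improvement over $mn$ when the paths have $\Omega(n)$ vertices on average.

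\end{document}
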